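# Randomization Speeds Up Gradient Methods for $\ell_r$-Stationary Points ($r>2$) of Functions with Hölder Continuous Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the oracle complexity of finding a point with $\|\nabla f(x)\|_r\le\varepsilon$, where $r>2$. The function $f:\mathbb R^n\to\mathbb R$ is nonconvex and bounded below. Its Hessian is bounded and Hölder continuous of degree $\nu\in(0,1]$ in the Euclidean norm. For every such $r$ and $\nu$, we prove that randomized first-order methods are polynomially faster than all deterministic ones when $n$ is a sufficiently large power of $1/\varepsilon$.

For $\nu\le\frac12-\frac1r$, our method uses $\tilde O(\varepsilon^{-(2+\nu)/(1+\nu)})$ gradients, where logarithms of $n$ and $1/\varepsilon$ are hidden. This is the complexity of the regularized Newton Method. We show that in high dimension it is optimal up to logarithms, even among methods that use derivatives of all orders.

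For a Lipschitz Hessian and the maximum norm, $\tilde O(\varepsilon^{-19/12})$ gradients suffice. Alternatively, $\tilde O(\varepsilon^{-3/2})$ parallel rounds suffice, with $\tilde O(\varepsilon^{-2})$ gradients in total. In high dimension this number of rounds is optimal up to logarithms, while deterministic methods need $\Omega(\varepsilon^{-5/3})$ rounds. The optimal number of gradients in this case remains open. All bounds count only calls to an exact oracle.

## 1. Introduction

Whether random choices can make an optimization method faster is a question that goes back to Nemirovski and Yudin (1983). For smooth large-scale problems with an exact oracle, the usual answer is negative. For example, to make the Euclidean norm of the gradient of a nonconvex function smaller than $\varepsilon$, the Gradient Method needs $O(\varepsilon^{-2})$ steps. The Cubic Newton Method of Nesterov and Polyak (2006) needs $O(\varepsilon^{-3/2})$. Each rate is optimal for its problem class, also against randomized algorithms (Carmon et al., 2020).

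Between these cases lies the setting in which the Hessian is Lipschitz continuous but only gradients are available. The rate $\varepsilon^{-7/4}$ was reached there by Agarwal et al. (2017), Carmon et al. (2017), and Li and Lin (2023). Improving on Carmon et al. (2021), Zhou (2026) proved it optimal for deterministic methods. Zhang et al. (2026) and Zhou et al. (2026) then showed that randomization does not improve it.

The exponent $7/4$ can be read off from the regularized subproblem. Doikov (2022) proved that $k^{-6}$ is the best rate for minimizing a smooth convex function plus the cube of the Euclidean norm; see Berg Thomsen and Doikov (2024) for a quadratic smooth part. A Newton step has to be computed with accuracy $\varepsilon^{3/2}$, so it costs $\varepsilon^{-1/4}$ gradients. For the cube of the $\ell_1$-norm, Doikov's lower bound is $k^{-9}$, which corresponds to $\varepsilon^{-1/6}$ gradients per step. This regularizer is the natural one when the stopping rule is $\|\nabla f(x)\|_\infty\le\varepsilon$ (see Gratton and Toint, 2021), a common test in numerical software.

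In this work, we ask whether the costs of the successive subproblems must add up. We show that they do for deterministic methods. A randomized method can share information between the subproblems, and for some problem classes it solves each of them with a polylogarithmic number of gradients on average.

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm. Consider the class of twice differentiable functions $f:\mathbb R^n\to\mathbb R$ such that, for all $x,y$,

$$
f(0)-\inf f\le\Delta,\qquad \|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu. \tag{1}
$$

The parameters, including $\nu\in(0,1]$, are known to the method. No sparsity is assumed. Given $r\in[2,\infty]$, the problem is to find a point with

$$
\|\nabla f(x)\|_r\le\varepsilon. \tag{2}
$$

Let $q$ be the conjugate exponent, $\frac1q+\frac1r=1$. Our bounds depend on three quantities:

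$$
\boxed{\;\gamma=\frac12-\frac1r,\qquad N=\frac{\Delta M^{1/(1+\nu)}}{\varepsilon^{(2+\nu)/(1+\nu)}},\qquad \kappa=\frac{L}{M^{1/(1+\nu)}\varepsilon^{\nu/(1+\nu)}}\;}
$$

The regularized Newton Method makes $O(N)$ steps (Grapiglia and Nesterov, 2017). The Gradient Method makes $O(N\kappa)$, and accelerated first-order methods make $O(N\sqrt\kappa)$ (Marumo and Takeda, 2025).

A *call* to the first-order oracle returns $f(x)$ and $\nabla f(x)$. A method works in *rounds*. In each round it chooses a finite set of points, using the earlier answers and possibly random bits, and calls the oracle at all of them. A sequential method makes one call per round.

The table summarizes the bounds for small $\varepsilon$. Lower bounds require a sufficiently large dimension. For ours, a polynomial in $N$, $\kappa$, and the number of calls per round is enough.

| Methods | Bound | Case $\nu=1$, $r=\infty$ | Reference |
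|---|---|---|---|
| Deterministic, rounds or calls | $\Omega\big(N\kappa^{1/(2+2\gamma)}\big)$ | $\varepsilon^{-5/3}$ | Theorem 5 |
| Randomized, calls, $\nu>\gamma$ | $\tilde O\big(N\kappa^{(1-\gamma/\nu)/(2+2\gamma)}\big)$ | $\varepsilon^{-19/12}$ | Theorem 4 |
| Randomized, calls, $\nu\le\gamma$ | $\tilde O(N)$ | not applicable | Theorem 4 |
| Randomized, rounds of polynomial size, fixed $r>2$ | $\tilde O(N)$ | $\varepsilon^{-3/2}$ | Theorem 4 |
| Randomized, any local oracle, rounds or calls | $\Omega(N)$ | $\varepsilon^{-3/2}$ | Theorem 6 |

The main result is Theorem 4. The two lower bounds show that it needs randomness, and that its $\tilde O(N)$ estimates are optimal up to logarithms.

Methods that reuse old Hessians (Doikov et al., 2023; Adil et al., 2025) also improve the exponent $7/4$, but their gradient complexity is polynomial in $n$. Randomization is known to help in dimension one when function values are unavailable (Chewi et al., 2023).

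For convex problems, the mismatch between $\ell_q$-geometry and Euclidean smoothness was recently exploited by Ouyang (2026), Martínez-Rubio et al. (2026), and Loginov et al. (2026). Ouyang's method for quadratics is the closest to our inner procedure. From it we take two ideas: query the columns of the Hessian at a few heavy coordinates, and use a model that agrees with all products computed so far. Our rule for freezing coordinates resembles the one of Lovett and Meka (2015).

Section 2 presents the tools for estimating a Hessian, and Section 3 solves the regularized subproblem with such an estimate. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 lists what remains open.

## 2. Sketching the Hessian

In this section and the next, $r$ is finite. The two lemmas below are proved in the Appendix. The first one lets us treat finite differences as exact products with a nearby matrix.

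**Lemma 1.** *Fix $x$, $\lambda>0$, and an integer $p$, and let $\nabla f(x)$ be known. Any $p$ adaptive matrix-vector queries can be answered, with at most one oracle call each, so that all answers are exact products with a single symmetric matrix $H$ satisfying $\|H-\nabla^2f(x)\|\le\lambda$. The matrix $H$ may depend on the queries.*

For an integer $k\ge1$, define the norm

$$
\|u\|_{[k]}=\big(\|u\|^2+k^{-2\gamma}\|u\|_q^2\big)^{1/2}.
$$

Denote its dual by $\|\cdot\|_*$, and put $\Theta(s)=\frac12\|s\|_*^2$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (Ball et al., 1994). Hence $\frac12\|\cdot\|_{[k]}^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_{[k]}$. By duality, $\Theta$ is differentiable and

$$
\|s+g\|_*^2\le\|s\|_*^2+2\langle\nabla\Theta(s),g\rangle+(r-1)\|g\|_*^2. \tag{3}
$$

A few products cannot determine a large matrix in the operator norm. For $\gamma>0$, however, they determine it approximately as a bilinear form in the norm $\|\cdot\|_{[k]}$. Let $\Lambda=2+\log_2n$.

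**Lemma 2.** *Let $E$ be a symmetric matrix with a known bound $\|E\|\le a$. Let $K\ge k$ be an integer and $\delta\in(0,1)$. From $O(K\log\frac{2n}\delta)$ nonadaptive random products with $E$, each computed with Euclidean error at most $a/(2\sqrt{nK})$, one can build a convex compact set $\mathcal E$ of symmetric matrices such that, with probability at least $1-\delta$, we have $E\in\mathcal E$ and*

$$
|\langle(B-E)u,v\rangle|\le3\Lambda^2a\Big(\frac kK\Big)^\gamma\|u\|_{[k]}\|v\|_{[k]},\qquad B\in\mathcal E,\;\; u,v\in\mathbb R^n. \tag{4}
$$

The underlying estimator is the simultaneous perturbation estimate of Spall (2000). The analysis uses the sorting of coordinates familiar from compressed sensing (Candès et al., 2006).

## 3. Regularized Subproblem

Fix $\mu,\rho>0$, a known vector $g$, and a symmetric matrix $H$, possibly indefinite, that is accessible by products. Consider

$$
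\varphi(h)=\langle g,h\rangle+\tfrac12\langle Hh,h\rangle+\mu\|h\|^2.
$$

Suppose that we know a convex compact set $\mathcal B$ of symmetric matrices such that

$$
H\in\mathcal B,\qquad |\langle(B-H)u,v\rangle|\le\eta\|u\|_{[k]}\|v\|_{[k]}\quad\text{for all }B\in\mathcal B\text{ and all }u,v. \tag{5}
$$

Then the cost of the subproblem is governed by $\eta$ instead of $\|H\|$.

**Lemma 3.** *Let $T\ge k$ be an integer with $k^\gamma T\ge20\sqrt{r\eta/\mu}$. Under (5), a deterministic procedure makes at most $4T$ products with $H$ and returns one of the following:*

- *(a) a vector $h$ with $\|h\|\le\rho$ and $\|\nabla\varphi(h)\|_r\le\mu\rho$;*
- *(b) a vector $h$ with $\|h\|\le\rho$ and $\varphi(h)\le-\frac12\mu\rho^2$;*
- *(c) a matrix $X\succeq0$ with $\operatorname{tr}X=1$ and $\operatorname{tr}(HX)\le-\mu$.*

**Proof.** Set

$$
\boxed{\;\Gamma=3\rho\sqrt{r\eta\mu},\qquad\tau=2\Gamma/\sqrt k\;}
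$$

The procedure keeps a subspace $V$ on which $H$ is known. Adding a new vector to $V$ costs one product. Start with $V=\{0\}$, $s=0$, $h_0=0$, and repeat for $t=1,\dots,T$:

1. Add to $V$ the vector $\nabla\Theta(s)$ and every basis vector $e_i$ with $|s^{(i)}|\ge\tau$. Call the resulting subspace $V_t$, and put
$$
\mathcal B_t=\{B\in\mathcal B:\ Bv=Hv\text{ for all }v\in V_t\},\qquad d_t(u)=\min_{v\in V_t}\|u-v\|_{[k]}.
$$
2. If no $B\in\mathcal B_t$ satisfies $B\succeq-\mu I$, stop. Otherwise choose such a matrix $B_t$, and let $h_t$ minimize
$$
\Psi_t(h)=\langle g,h\rangle+\tfrac12\langle B_th,h\rangle+\mu\|h\|^2+\eta\,d_t(h)^2.
$$
3. Add $h_t$ to $V$. If $\varphi(h_t)\le-\frac12\mu\rho^2$, stop.
4. Put $g_t=\nabla\varphi(h_t)$. If $\|g_t\|_\infty\le\tau$, call the index $t$ *accepted* and replace $s$ by $s+g_t$.

*A stop at Step 2.* The set $\mathcal B_t$ is convex, compact, and contains $H$. By the minimax theorem,

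$$
\min_{X\succeq0,\ \operatorname{tr}X=1}\ \max_{B\in\mathcal B_t}\operatorname{tr}(BX)=\max_{B\in\mathcal B_t}\lambda_{\min}(B)<-\mu.
$$

A minimizer $X$ gives outcome (c).

*A stop at Step 3.* The symmetric matrix $B_t-H$ vanishes on $V_t$, so (5) implies

$$
|\langle(B_t-H)u,v\rangle|\le\eta\,d_t(u)\,d_t(v). \tag{6}
$$

Consequently,

$$
\varphi+\tfrac\eta2d_t^2\le\Psi_t\ \text{ everywhere},\qquad \varphi=\Psi_t\ \text{ on }V_t. \tag{7}
$$

The function $\Psi_t$ is $\mu$-strongly convex and vanishes at zero. Hence

$$
\varphi(h_t)\le\Psi_t(h_t)\le-\tfrac\mu2\|h_t\|^2. \tag{8}
$$

If the procedure stops with $\|h_t\|\le\rho$, then $h_t$ gives outcome (b). If it stops with $\|h_t\|>\rho$, take $h=\rho h_t/\|h_t\|$. By convexity and (8),

$$
\varphi(h)\le\Psi_t(h)\le\frac{\rho}{\|h_t\|}\Psi_t(h_t)\le-\tfrac12\mu\rho^2,
$$

which is again (b). If the procedure does not stop, (8) gives $\|h_t\|\le\rho$.

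*Properties of the residuals.* The function $d_t$ is a seminorm. Optimality of $h_t$ in the direction $-u$ therefore yields

$$
\langle g+B_th_t+2\mu h_t,u\rangle\le2\eta\,d_t(h_t)\,d_t(u).
$$

Together with (6), this gives $\langle g_t,u\rangle\le3\eta\,d_t(h_t)\,d_t(u)$ for all $u$. Thus

$$
g_t\perp V_t,\qquad\|g_t\|_*\le3\eta\,d_t(h_t). \tag{9}
$$

Since $h_{t-1}\in V_t$, it follows from (7) that $\varphi(h_t)+\frac\eta2d_t(h_t)^2\le\varphi(h_{t-1})$. Summing over the iterations that reach Step 4, we get $\sum_td_t(h_t)^2\le\mu\rho^2/\eta$. Hence

$$
\sum_t\|g_t\|_*^2\le9\eta\mu\rho^2=\Gamma^2/r. \tag{10}
$$

By (9), each $g_t$ is orthogonal to the current $\nabla\Theta(s)$. So (3) and (10) give $\|s\|_*\le\Gamma$ at all times. Also by (9), a coordinate of $s$ never changes after its absolute value reaches $\tau$. Hence $\|s\|_\infty\le2\tau$.

The dual norm satisfies

$$
\|s\|_*^2=\min_{y+z=s}\big(\|y\|^2+k^{2\gamma}\|z\|_r^2\big).
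$$

We can therefore write $s=y+z$ with $\|y\|\le\Gamma$ and $\|z\|_r\le k^{-\gamma}\Gamma$. Clipping $y^{(i)}$ to the interval between $0$ and $s^{(i)}$ increases neither norm, so we may assume $\|y\|_\infty\le2\tau$. Then

$$
\|s\|_r\le\|y\|_\infty^{2\gamma}\|y\|^{1-2\gamma}+\|z\|_r\le5k^{-\gamma}\Gamma. \tag{11}
$$

Each of $y$ and $z$ has at most $k$ coordinates of absolute value at least $\tau/2=\Gamma/\sqrt k$. Thus at most $2k$ basis vectors are ever added in Step 1, and the number of products is at most $2T+2k\le4T$.

*No stop.* Since $\|e_i\|_{[k]}\le\sqrt2$, a rejected index has $\|g_t\|_*^2>\tau^2/2=2\Gamma^2/k$. By (10), at most $k/4\le T/4$ indices are rejected. Let $h$ be the average of $h_t$ over the accepted indices. Then $\|h\|\le\rho$. Since $\nabla\varphi$ is affine, (11) gives

$$
\|\nabla\varphi(h)\|_r\le\frac{5k^{-\gamma}\Gamma}{3T/4}=\frac{20\rho\sqrt{r\eta\mu}}{k^\gamma T}\le\mu\rho.
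$$

This is outcome (a). $\square$

## 4. Upper Complexity Bound

We now maintain the set $\mathcal B$ along the trajectory. As in recursive variance reduction (Fang et al., 2018), we estimate differences. We arrange them in dyadic blocks, as in the tree counter of Dwork et al. (2010).

Over $j$ steps the Hessian drifts in proportion to $j^\nu$. We can afford about $j$ products to estimate this drift, and by Lemma 2 they reduce the uncertainty by the factor $j^\gamma$. This explains the threshold $\nu=\gamma$.

**Theorem 4.** *Let $r\in[2,\infty]$ and $1\le\kappa\le N^\nu$. Let $b\ge1$ be an integer, and put*

$$
Z=\max\big\{1,\ \kappa^{1-\gamma/\nu}\,b^{-\gamma}\big\}.
$$

*There is a randomized method, using only gradients, that solves (2) with probability at least $2/3$ for every function satisfying (1). It makes*

$$
\tilde O\big(NZ^{\frac1{2+2\gamma}}\big)\ \text{ rounds}\qquad\text{and}\qquad\tilde O\big(b\,NZ^{\frac1{2+2\gamma}}\big)\ \text{ calls}.
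$$

*Here $\tilde O$ hides an absolute constant and a fixed power of $\log(2nbN)$.*

The condition $1\le\kappa\le N^\nu$ holds for all sufficiently small $\varepsilon$.

**Proof.** We may assume $r\le r_0:=2+\ln(bN)$. Otherwise we solve the problem with $r_0$ in place of $r$, which implies (2). This decreases $\gamma$ by at most $1/r_0$. Since $\kappa^{1/\nu}b\le bN$ and $Z\le N$, the quantity $Z^{1/(2+2\gamma)}$ grows by at most a constant factor.

Choose

$$
\boxed{\;\rho=\Big(\frac\varepsilon{14M}\Big)^{\frac1{1+\nu}},\qquad\lambda=M\rho^\nu,\qquad\mu=4\lambda,\qquad \bar N=\Big\lceil\frac{4\Delta}{\lambda\rho^2}\Big\rceil\;}
$$

Then $14\lambda\rho=\varepsilon$ and $\bar N=O(N)$. Let $\ell\ge0$ be the smallest integer with $\lambda2^{\ell\nu}\ge L$. Since $L/\lambda=14^{\nu/(1+\nu)}\kappa$, we have

$$
2^\ell\le28\kappa^{1/\nu}\le28N. \tag{12}
$$

The remaining parameters are

$$
\boxed{\;\eta=2\lambda+3\Lambda^2\lambda\sum_{i=0}^\ell\frac{2^{i\nu}}{(b2^i)^\gamma},\qquad k=T=\Big\lceil\Big(\frac{400\,r\eta}\mu\Big)^{\frac1{2+2\gamma}}\Big\rceil\;}
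$$

By (12), $\eta/\mu=O(\Lambda^2(\ell+1)Z)$. Hence $k=\tilde O(Z^{1/(2+2\gamma)})$.

*The method.* Start from $x_0=0$. Every step will have length at most $\rho$. The *level* of an iteration $t\in\{0,\dots,\bar N-1\}$ is the largest $i\le\ell$ such that $2^i$ divides $t$. At an iteration of level $i$, put

$$
E_t=\begin{cases}\nabla^2f(x_t)-\nabla^2f(x_{t-2^i}),& i<\ell,\\ \nabla^2f(x_t),& i=\ell.\end{cases}
$$

In both cases $\|E_t\|\le\lambda2^{i\nu}$. Apply Lemma 2 to $E_t$ with fresh random vectors and

$$
a=\lambda2^{i\nu},\qquad K=bk2^i,\qquad\delta=1/(12\bar N).
$$

The products are computed to the required accuracy by finite differences, with at most two new calls each, all in one round. Denote the resulting set by $\mathcal E_t$. We say that the sketch *fails* if the conclusion of Lemma 2 does not hold.

For $i<\ell$, passing from $t$ to $t-2^i$ strictly increases the level. Therefore $\nabla^2f(x_t)$ is a telescoping sum of matrices $E_j$, $j\le t$, of distinct levels. Let $\mathcal B$ be the Minkowski sum of the corresponding sets $\mathcal E_j$ and the ball $\{W=W^\top:\|W\|\le\lambda\}$.

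Run the procedure of Lemma 3 with $g=\nabla f(x_t)$, answering its queries by Lemma 1. Abort the method if some $\mathcal B_t$ in the procedure is empty or if more than $4T$ products are requested. Then act as follows.

- In case (a), return $x_t+h$.
- In case (b), set $x_{t+1}=x_t+h$.
- In case (c), choose a vector $u$ from an orthonormal eigenbasis of $X$, with probabilities equal to the eigenvalues. Set $x_{t+1}=x_t\pm\rho u$ with a random sign.

*One iteration.* Suppose that no sketch has failed so far. The matrix $H$ from Lemma 1 belongs to $\mathcal B$. Summing (4) over the levels, and adding $2\lambda$ for the ball, shows that (5) holds with our $\eta$. So Lemma 3 applies and the method does not abort. For $\|h\|\le\rho$, condition (1) and the bound $\|H-\nabla^2f(x_t)\|\le\lambda$ give

$$
\|\nabla f(x_t+h)-g-Hh\|\le2\lambda\rho,
$$

$$
f(x_t+h)\le f(x_t)+\langle g,h\rangle+\tfrac12\langle Hh,h\rangle+\lambda\|h\|^2.
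$$

In case (a), using $\|\cdot\|_r\le\|\cdot\|$, we obtain

$$
\|\nabla f(x_t+h)\|_r\le\mu\rho+2\mu\rho+2\lambda\rho=\varepsilon.
$$

In case (b), the function decreases by at least $2\lambda\rho^2$. In case (c), its expected decrease is at least $\frac12\mu\rho^2-\lambda\rho^2=\lambda\rho^2$.

*Probability of success.* Let $\zeta$ be the first iteration at which a sketch fails or case (a) occurs, with $\zeta=\bar N$ if there is none. The event $\{t<\zeta\}$ is determined before the step from $x_t$ is sampled. Summing the conditional expected decreases, we get

$$
\lambda\rho^2\,\mathbb E\zeta\le f(0)-\mathbb Ef(x_\zeta)\le\Delta.
$$

Hence $\mathbb P(\zeta=\bar N)\le\frac14$. Each $E_t$ is determined before its random vectors are drawn, so some sketch fails with probability at most $\frac1{12}$. The method therefore succeeds with probability at least $\frac23$.

*Cost.* An iteration takes at most $4T+1$ rounds. There are at most $\bar N/2^i+1$ iterations of level $i$. By (12), the total number of calls is

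$$
O\Big(\bar NT+\sum_{i=0}^\ell\Big(\frac{\bar N}{2^i}+1\Big)bk2^i\log(2n\bar N)\Big)=\tilde O(bkN).\qquad\square
$$

Let us record three consequences.

- If $\nu\le\gamma$, then $b=1$ gives $\tilde O(N)$ calls. For the maximum norm this covers all $\nu\le\frac12$.
- If $\nu>\gamma$, then $b=1$ gives $\tilde O(N\kappa^{(1-\gamma/\nu)/(2+2\gamma)})$ calls. For $\nu=1$ and $r=\infty$, this is $\tilde O(\Delta L^{1/6}M^{5/12}\varepsilon^{-19/12})$.
- If $r>2$, then $b=\lceil\kappa^{1/\gamma-1/\nu}\rceil$ gives $\tilde O(N)$ rounds. For $\nu=1$ and $r=\infty$, the method makes $\tilde O(\Delta M^{1/2}\varepsilon^{-3/2})$ rounds and $\tilde O(\Delta L\varepsilon^{-2})$ calls.

Condition (2) can be checked with one call, so independent repetitions give any desired confidence.

**Remark.** The set $\mathcal E$ built in the Appendix has a constraint for each principal submatrix of size at most $K$. Smaller auxiliary problems are obtained by taking $k=1$ and keeping only the submatrices of size at most two.

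In that case $W=B-E$ satisfies $\|W\|\le2a$ and $\max_{ij}|W_{ij}|\le2a\sqrt{2/K}$. The Riesz–Thorin theorem gives $|\langle Wu,v\rangle|\le3aK^{-\gamma}\|u\|_q\|v\|_q$, so (4) still holds. With $T=\lceil20\sqrt{r\eta/\mu}\,\rceil$, the same proof gives $\tilde O(N\sqrt Z)$ rounds and $\tilde O(N(b+\sqrt Z))$ calls.

Finding $B_t$ or $X$ is now a semidefinite program of polynomial size, and minimizing $\Psi_t$ is a convex problem. Both $\tilde O(N)$ bounds are preserved. For $\nu=1$ and $r=\infty$, the choice $b=\lceil\kappa^{1/5}\rceil$ gives $\tilde O(\varepsilon^{-8/5})$ calls.

## 5. Lower Complexity Bounds

Both constructions are chains in the style of Carmon et al. (2020). Fix an infinitely differentiable nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put $\Phi(z)=15(\arctan z+\frac\pi2)$. Then

$$
0<\Phi<48,\qquad z-\Phi'(z)\le-1\quad\text{for }z\le2. \tag{13}
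$$

We use a common scaling. Suppose that $F=Q+G$, where $Q$ is quadratic and the second and third derivatives of $G$ have operator norms at most an absolute constant $C_0\ge1$. Then $\nabla^2F$ is Hölder continuous of degree $\nu$ with constant $2C_0$. Set

$$
\boxed{\;f(x)=7\varepsilon\sigma F(x/\sigma),\qquad\sigma=\Big(\frac{14C_0\varepsilon}M\Big)^{\frac1{1+\nu}},\qquad m=\Big\lfloor\frac N{4704\,C_0}\Big\rfloor\;}
$$

Direct substitution shows that $f$ satisfies (1), provided that

$$
\|\nabla^2Q\|+C_0\le\kappa/7,\qquad F(0)-\inf F\le48m. \tag{14}
$$

Moreover, (2) fails at $x$ whenever $\|\nabla F(x/\sigma)\|_r\ge\frac16$. It is therefore enough to work with $F$. Below, $c$ and $C$ are suitable positive absolute constants, and we treat the output of a method as one additional round.

**Theorem 5.** *Let $r\in[2,\infty]$, $N,\kappa\ge C$, and $n\ge16PN^2\kappa$. Consider a deterministic first-order method that makes at most $cN\kappa^{1/(2+2\gamma)}$ rounds of at most $P$ calls. There is a function satisfying (1) for which its output violates (2).*

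**Proof.** Following the block-chain idea of Zhou (2026), we insert a quadratic path into each link of the chain. We adapt the coupling to the $\ell_q$-norm:

$$
\boxed{\;J=\big\lfloor(\kappa/60)^{\frac1{2+2\gamma}}\big\rfloor\ge2,\qquad\alpha=J^{-1/q},\qquad\beta=J/\alpha^2=J^{2+2\gamma}\;}
$$

Block $j=1,\dots,m$ has the variables $z_j,y_{j,1},\dots,y_{j,J-1},w_j$, in this order. With the conventions $y_{j,0}=\alpha z_j$, $y_{j,J}=\alpha w_j$, and $w_0=1$, define

$$
F_0=\sum_{j=1}^m\Big[\frac\beta2\sum_{i=1}^J(y_{j,i}-y_{j,i-1})^2+\frac12z_j^2-\psi(w_{j-1})\Phi(z_j)\Big].
$$

This is a function of $D=m(J+1)\le N\sqrt\kappa$ variables. The Hessian of its quadratic part has norm at most $4\beta+1$. The other terms depend on disjoint groups of at most two variables and have bounded derivatives. Thus (14) holds when $C$ is large.

Since $\psi(0)=\psi'(0)=0$, the function has the *chain property*: at a point supported on the first $t-1$ coordinates, its gradient is supported on the first $t$.

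We claim that

$$
\|\nabla F_0\|_r\ge\tfrac13\qquad\text{whenever }w_m<1. \tag{15}
$$

Take the first $j$ with $w_j<1$, so that $\psi(w_{j-1})=1$. Consider two directions in block $j$:

$$
u=\big(0,\tfrac\alpha J,\tfrac{2\alpha}J,\dots,\tfrac{(J-1)\alpha}J,1\big),\qquad u'=(1,\alpha,\dots,\alpha,1).
$$

Both have $\ell_q$-norm at most $3$. Since $\psi'\Phi\ge0$ and $\beta\alpha^2/J=1$,

$$
\langle\nabla F_0,u\rangle\le w_j-z_j,\qquad\langle\nabla F_0,u'\rangle\le z_j-\Phi'(z_j).
$$

If $z_j\ge2$, the first expression is at most $-1$. Otherwise the second one is, by (13). This proves (15).

We take $F(x)=F_0(U^\top x)$, where the resisting oracle chooses the orthonormal columns $v_1,\dots,v_D$ of $U$. An arbitrary rotation would destroy (15), so we keep the columns close to coordinate vectors.

When the points of round $t\le D$ arrive, let $\Pi$ be the orthogonal projector onto the span of all points received so far and of $v_1,\dots,v_{t-1}$. Its trace is at most $2PD$. Hence some index $i_t$ satisfies $\|\Pi e_{i_t}\|^2\le2PD/n\le\frac1{8D}$. Let $v_t$ be the normalization of $(I-\Pi)e_{i_t}$. Then

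$$
\|v_t-e_{i_t}\|^2\le2\|\Pi e_{i_t}\|^2\le\frac1{4D}.
$$

A point $x$ of round $t$ is orthogonal to $v_t,\dots,v_D$. By the chain property, $F(x)$ and $\nabla F(x)$ depend only on $v_1,\dots,v_t$. Thus all answers agree with the final function. Also, $w_m=0$ at $U^\top x$.

The indices $i_t$ are distinct, because $\|v_t-v_{t'}\|=\sqrt2$ for $t\ne t'$. For $\xi\in\mathbb R^D$, coordinate $i_t$ of $U\xi$ differs from $\xi^{(t)}$ by at most $\|\xi\|/(2\sqrt D)$. Therefore

$$
\|U\xi\|_r\ge\|\xi\|_r-\frac{D^{1/r}\|\xi\|}{2\sqrt D}\ge\frac12\|\xi\|_r.
$$

By (15), $\|\nabla F(x)\|_r\ge\frac16$ at all points of the first $D$ rounds. Finally, $D=\Omega(N\kappa^{1/(2+2\gamma)})$. $\square$

Theorems 4 and 5 show that randomization reduces the number of calls by at least the factor $\kappa^{\min\{1,\gamma/\nu\}/(2+2\gamma)}$, up to logarithms. For every $r>2$, this is a positive power of $1/\varepsilon$.

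The next result holds for any *local* oracle, that is, one that gives the same answer at $x$ for any two functions that coincide near $x$. Such an oracle may return derivatives of all orders.

**Theorem 6.** *Let $N,\kappa\ge C$ and $n\ge17PN^4$. Consider a randomized method that makes at most $cN$ rounds of at most $P$ calls to a local oracle. There is a function satisfying (1) for which, with probability at least $3/4$, the output has $\|\nabla f(x)\|_\infty>\varepsilon$ and hence violates (2) for every $r$.*

**Proof.** Let $\pi(1),\dots,\pi(m)$ be distinct coordinates chosen uniformly at random. Write $z_j=x^{(\pi(j))}$ and $z_0=1$. To make dense queries useless, we use a smooth count of large coordinates. With $R=2m$, put

$$
\chi(x)=\sum_{i=1}^n\psi(2x^{(i)})^2,\qquad\omega(x)=1-\psi\big(\chi(x)/R^2\big),
$$

$$
F_t(x)=\tfrac12\|x\|^2-\omega(x)\sum_{j=1}^t\psi(z_{j-1})\Phi(z_j),\qquad F=F_m.
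$$

*Smoothness.* We have $\|\nabla\chi\|^2=O(\chi)$, and the second and third derivatives of $\chi$ are $O(1)$. Since $\omega$ vanishes where $\chi\ge R^2$, its first three derivatives are $O(1/R)$. The sum over $j$ is $O(m)$, its gradient is $O(\sqrt m)$, and its next two derivatives are $O(1)$. By the product rule, the nonquadratic part of $F$ has bounded second and third derivatives. So (14) holds when $C$ is large.

*Size of the gradient.* If $\chi(x)>R^2/2>m$, some coordinate $i$ outside the chain has $x^{(i)}>\frac14$. Since $\partial_i\omega\le0$, we get $\partial_iF(x)>\frac14$.

If $\chi(x)\le R^2/2$, then $\omega(x)=1$ and $\nabla\omega(x)=0$. If in addition $z_m<1$, take the first $j$ with $z_j<1$. Then $\partial_{\pi(j)}F(x)\le z_j-\Phi'(z_j)\le-1$.

Define $A(x)=\{i:x^{(i)}\ge\frac12\}$ when $\chi(x)\le R^2$, and $A(x)=\varnothing$ otherwise. Then $|A(x)|\le R^2$, and we have shown that

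$$
\pi(m)\notin A(x)\quad\Longrightarrow\quad\|\nabla F(x)\|_\infty>\tfrac14. \tag{16}
$$

*Information.* If $A(x)$ contains none of $\pi(t),\dots,\pi(m)$, then $F=F_t$ near $x$. Fix the random bits of the method, and consider the auxiliary run in which round $t$ is answered according to $F_t$. The points of round $t$ in this run depend only on $\pi(1),\dots,\pi(t-1)$.

Hence the probability that $\pi(j)\in A(x)$ for some point $x$ of some round $t\le m$ and some $j\ge t$ is at most

$$
\frac{Pm^2R^2}{n-m}\le\frac14.
$$

Outside this event, the real run coincides with the auxiliary one, and (16) applies to all points of the first $m$ rounds. Averaging over the random bits, we find a fixed $\pi$ with the required property. $\square$

## 6. Discussion

We have shown that the classes (1) have different deterministic and randomized first-order complexities for every stopping norm $\ell_r$ with $r>2$. For a Lipschitz Hessian, the Euclidean norm is thus the only $\ell_r$-norm with $r\ge2$ in which randomization does not improve the exponent.

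Up to logarithms, we determined the randomized number of rounds for all $\nu\in(0,1]$ and $r>2$, and the randomized number of calls for $\nu\le\frac12-\frac1r$. In these cases, an exact Hessian oracle gains at most logarithmic factors in high dimension.

We did not determine the optimal number of calls for $\nu>\frac12-\frac1r$. For a Lipschitz Hessian and the maximum norm, its exponent lies between $3/2$ and $19/12$. Our method also relies on accurate finite differences and on expensive auxiliary problems. It is an open question whether the same gain is possible with nearly linear work per call.

## Appendix A. Properties of the Sketch

### A.1. Proof of Lemma 1

Let $A=\nabla^2f(x)$. By linearity and Gram–Schmidt orthogonalization, we may assume that the queries $v_1,\dots,v_{p'}$, $p'\le p$, are orthonormal. For $\theta>0$, the vector

$$
y_i=\frac{\nabla f(x+\theta v_i)-\nabla f(x)}\theta
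$$

satisfies $\|y_i-Av_i\|\le M\theta^\nu$. We answer the query $v_i$ with $y_i$, after replacing its component along $v_j$ by $\langle y_j,v_i\rangle$ for each $j<i$.

After the last query, complete the vectors $v_i$ to an orthonormal basis. Define a symmetric matrix $W$ by

$$
\langle Wv_i,v_j\rangle=\langle y_i-Av_i,v_j\rangle\qquad\text{for }i\le j,\ i\le p',
$$

and by zero when both indices exceed $p'$. Then $H=A+W$ reproduces all the answers. The Frobenius norm of $W$ is at most $\sqrt{2p}\,M\theta^\nu$. We choose $\theta$ in advance so that this is at most $\lambda$. $\square$

### A.2. Proof of Lemma 2

Let $\xi_1,\dots,\xi_p$ be independent and uniform on $\{-1,1\}^n$. Put

$$
\hat E=\frac1{2p}\sum_{l=1}^p\big((E\xi_l)\xi_l^\top+\xi_l(E\xi_l)^\top\big).
$$

For a unit vector $u$, the value $\langle\hat Eu,u\rangle$ is the average of the independent variables $\langle Eu,\xi_l\rangle\langle u,\xi_l\rangle$. Their mean is $\langle Eu,u\rangle$. As products of sub-Gaussian variables, they have sub-exponential norm $O(a)$. Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3) gives

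$$
\mathbb P\big(|\langle(\hat E-E)u,u\rangle|>a\theta\big)\le2e^{-c_1p\theta^2},\qquad0<\theta\le1,
$$

with an absolute constant $c_1>0$.

For a set $S$ of $j$ coordinates, denote by $W_S$ the principal submatrix of $W$. The unit sphere of $\mathbb R^S$ has a $\frac14$-net of at most $9^j$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Taking $\theta=\frac14\sqrt{j/K}$, we obtain

$$
\|(\hat E-E)_S\|\le\tfrac a2\sqrt{|S|/K}\qquad\text{for all }|S|\le K,
$$

except with probability $\sum_{j\ge1}2(9n)^je^{-c_1pj/(16K)}$. This is at most $\delta$ for a suitable $p=O(K\log\frac{2n}\delta)$.

Let $\tilde E$ be the same estimator computed from the inexact products. Then $\|\tilde E-\hat E\|\le a/(2\sqrt K)$. So, with probability at least $1-\delta$, the matrix $E$ belongs to

$$
\mathcal E=\Big\{B=B^\top:\ \|B\|\le a,\quad\|(B-\tilde E)_S\|\le a\sqrt{|S|/K}\ \text{ for all }|S|\le K\Big\}.
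$$

Suppose that it does. Take $B\in\mathcal E$ and $W=B-E$. Since $0\le\gamma\le\frac12$, every set $S$ satisfies

$$
\|W_S\|\le2a\min\big\{1,\sqrt{|S|/K}\big\}\le2a\,(|S|/K)^\gamma.
$$

Sort the coordinates of $u$ by decreasing absolute value, and write $u=\sum_{i\ge0}u_i$. Here $u_0$ contains the first $m_0=k$ coordinates, and $u_i$, $i\ge1$, contains the next $m_i=2^{i-1}k$, or as many as remain. There are at most $\Lambda$ nonzero pieces.

For $i\ge1$, exactly $m_i$ coordinates precede those of $u_i$. So $\|u_i\|_\infty\le m_i^{-1/q}\|u\|_q$ and $\|u_i\|\le m_i^{-\gamma}\|u\|_q$. Thus, for all $i\ge0$,

$$
\|u_i\|\le(k/m_i)^\gamma\|u\|_{[k]}.
$$

Decompose $v$ in the same way. Since $m_i,m_j\ge k$,

$$
|\langle Wu_i,v_j\rangle|\le2a\Big(\frac{(m_i+m_j)k^2}{K\,m_im_j}\Big)^\gamma\|u\|_{[k]}\|v\|_{[k]}\le2a\Big(\frac{2k}K\Big)^\gamma\|u\|_{[k]}\|v\|_{[k]}.
$$

Summing over at most $\Lambda^2$ pairs and using $2^{1+\gamma}<3$ proves (4). $\square$
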